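# Exact Conditions for Finite Memory and Vanishing-Error Output Prediction in Linear Systems with Finite Inputs and a Scalar Quantizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems driven by a finite input alphabet and measured through a finite quantizer. Fan and Tarraf introduced three notions of output observability for such systems and left a gap between their necessary and their sufficient conditions. For a scalar quantizer and an arbitrary state matrix, we determine exactly when the output can be predicted with a vanishing fraction of errors. If the input affects the unquantized output, we also determine exactly when the system is finite memory output observable. The first result extends to vector threshold quantizers, and so does the second when the dynamics are stable. For a scalar quantizer with thresholds outside a null set, and no eigenvalue on the unit circle, we characterize weak and asymptotic output observability as well.

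## 1 Introduction

This paper concerns discrete-time linear plants whose actuator and sensor take finitely many values. The state of such a plant cannot be recovered from a finite record, but its next output may still be predictable. Fan and Tarraf [1] formalized this in three notions: finite memory, weak and asymptotic output observability.

Let $\mathcal A$ be the set of forced responses and $\mathcal B$ the discontinuity set of the quantizer. The central positive result of [1], Theorem 2, gives finite memory output observability for bounded initial states when the observable modes are stable and $d(\mathcal A,\mathcal B)>0$. Under further assumptions, Theorems 3 and 4 there rule it out when $\mathcal A\cap\mathcal B\ne\varnothing$ or an expanding mode is visible. The two weaker notions are ruled out for plants in which an input letter exactly cancels a particular unstable eigenvector [1, Thm. 6, Cor. 1]. Two problems are left open: the case $d(\mathcal A,\mathcal B)=0$ with $\mathcal A\cap\mathcal B=\varnothing$, and a less restrictive sufficient condition for weak output observability.

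Related work treats finite bisimulations [2], the state information in a quantized record [3], and qualitative models of quantized systems [4]. Dubbini, Piccoli and Bicchi [5] study left invertibility through the attractors of the contracting part and of the time-reversed expanding part, and we use the same splitting. Our finite memory condition is modelled on the boundary property of Markov partitions [6]. We combine observers by the weighted majority method [7]. We know of no earlier exact criteria, in terms of plant parameters, for the notions of [1].

Our contributions are the following.

1. We characterize finite memory output observability on bounded sets for stable plants with threshold quantizers, and for all input-dependent plants with a scalar quantizer (Theorems 1 and 2). This settles the first open problem for these plants.
2. We prove the converse of the tree criterion [1, Thm. 5] for Borel plants (Theorem 3).
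3. For stable plants satisfying a rank condition and almost every offset of a regular quantizer, we show that the finite memory and weak notions coincide (Theorem 4).
4. For every state matrix and every threshold quantizer, we determine whether a vanishing error rate is possible (Theorem 5). When zero is not an input letter, this characterizes asymptotic output observability.
5. For a scalar quantizer and no eigenvalue on the unit circle, we give a weaker sufficient condition for weak output observability, as the second open problem asks. For thresholds outside a null set it is also necessary, and we characterize asymptotic output observability too (Theorem 6).

*Organization:* Sections 2 and 3 describe the plants and the prediction problem. Section 4 treats the finite memory notion and Section 5 the weaker ones. Section 6 gives examples and Section 7 lists what remains open.

*Notation:* $\mathbb N=\{0,1,\dots\}$. We write $\|\cdot\|$ and $d(\cdot,\cdot)$ for the Euclidean norm and distance, $\rho$ for the spectral radius, and $\sigma$ for the shift $(v_0,v_1,\dots)\mapsto(v_1,v_2,\dots)$. The interval $(a,a)$ is empty.

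## 2 Systems of Interest

The plant $P$ is
$$x_{t+1}=Ax_t+Bu_t,\qquad \tilde y_t=Cx_t+Du_t,\qquad y_t=Q(\tilde y_t),\tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathcal U\subset\mathbb R^m$, $Q:\mathbb R^p\to\mathcal Y\subset\mathbb R^p$, and $\mathcal U,\mathcal Y$ are finite.

Factoring out the unobservable subspace does not change the input-output behaviour, so **we assume throughout that $(C,A)$ is observable**. For a general realization, our conditions apply to its observable quotient. If that quotient has dimension zero, then $y_t=Q(Du_t)$ is trivially predictable, so we take $n\ge1$.

Let $\mathcal B$ be the closed set of discontinuities of $Q$. We use three classes of quantizers.

- $Q$ is *scalar* if $p=1$, $\mathcal B=\{\beta_1<\dots<\beta_J\}\neq\varnothing$, and $Q$ takes distinct values on $(-\infty,\beta_1),[\beta_1,\beta_2),\dots,[\beta_J,\infty)$.
- $Q$ is a *threshold quantizer* if $Q(\tilde y)$ and the bits $\mathbf 1[\ell_j\tilde y\ge\beta_j]$, $1\le j\le J$, determine each other, for some nonzero rows $\ell_j$ and reals $\beta_j$.
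- $Q$ is *regular* if each level set lies in the closure of its interior.

Scalar quantizers, and their componentwise products, belong to both of the last two classes.

Put $h_0=D$ and $h_k=CA^{k-1}B$ for $k\ge1$. The forced response is $F(\mathbf u,t)=\sum_{k=0}^th_ku_{t-k}$. Let $\mathcal A_t$ be its set of values at time $t$, and let $\mathcal A=\bigcup_t\mathcal A_t$. We call $P$ *input-dependent* if some $h_k$ is nonconstant on $\mathcal U$.

Split the state into parts $x^{\rm s},x^{\rm c},x^{\rm e}$, corresponding to eigenvalues of modulus less than, equal to and greater than one, and split $A,B,C$ accordingly. We call $A$ *hyperbolic* if the part $x^{\rm c}$ is absent. Define
$$g_0=D-C_{\rm e}A_{\rm e}^{-1}B_{\rm e},\qquad g_k=C_{\rm s}A_{\rm s}^{k-1}B_{\rm s},\qquad g_{-k}=-C_{\rm e}A_{\rm e}^{-k-1}B_{\rm e}\quad(k\ge1),$$
$$\eta(\mathbf v)=\sum_{k\ge0}g_kv_k,\qquad \mathcal K=\eta(\mathcal U^{\mathbb N}),\qquad m_-=\sum_{k\ge1}\min_{u\in\mathcal U}g_{-k}u,\qquad m_+=\sum_{k\ge1}\max_{u\in\mathcal U}g_{-k}u,$$
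the last two for $p=1$. The set $\mathcal K$ is compact. If $\rho(A)<1$, then $\mathcal K\subset\overline{\mathcal A}$, with equality when $0\in\mathcal U$. Since $(C_{\rm e},A_{\rm e}^{-1})$ is observable, $m_-=m_+$ if and only if $B_{\rm e}$ is constant on $\mathcal U$.

Fix $u_\circ\in\mathcal U$. Solving the expanding part backward in time gives
$$\tilde y_t=a_t+\phi_t+C_{\rm s}A_{\rm s}^tz_{\rm s}+C_{\rm c}x^{\rm c}_t+C_{\rm e}A_{\rm e}^tz_{\rm e},\tag{2}$$
where
$$a_t=\eta(u_t,\dots,u_0,u_\circ,u_\circ,\dots),\qquad \phi_t=\sum_{k\ge1}g_{-k}u_{t+k},$$
$$z_{\rm s}=x_0^{\rm s}-(I-A_{\rm s})^{-1}B_{\rm s}u_\circ,\qquad z_{\rm e}=x_0^{\rm e}+\sum_{k\ge0}A_{\rm e}^{-k-1}B_{\rm e}u_k.$$
The term $a_t\in\mathcal K$ is known at time $t$. The term $\phi_t$ depends on future inputs, and lies in $[m_-,m_+]$ when $p=1$. For a given input, $z_{\rm s}$, $x_0^{\rm c}$ and $z_{\rm e}$ can be prescribed freely.

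## 3 Output Observability

An *observer* is any rule producing $\hat y_t\in\mathcal Y$ from $u_0,\dots,u_t$ and $y_0,\dots,y_{t-1}$. This is the class used in [1], where the observer's state set is arbitrary. Let $\operatorname{err}(N)$ count the times $t<N$ with $\hat y_t\ne y_t$, and let $\nu(N)$ count those with $u_t\ne0$.

**Definition 1.** Consider the trajectories with $x_0\in X$, where $X=\mathbb R^n$ unless stated otherwise. The plant

- is *finite memory output observable* on $X$ if some observer makes no error after a time $T$ common to all trajectories;
- is *weakly output observable* on $X$ if some observer makes finitely many errors on each trajectory;
- is *asymptotically output observable* if for each $\gamma>0$ some observer has $\sup_N(\operatorname{err}(N)-\gamma\nu(N))<\infty$ on each trajectory;
- has *vanishing error rate* if some observer has $\operatorname{err}(N)=o(N)$ on each trajectory.

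Because the alphabets are finite, the first three notions are those of [1].

**Lemma 1** (weighted majority [7]). *Given countably many observers with weights $w_i>0$ and $\sum w_i\le1$, there is an observer such that, for all trajectories and all $i$ and $N$,*
$$\operatorname{err}(N)\le3\big(\operatorname{err}_i(N)+\log_2(1/w_i)\big).$$

*Proof.* Predict a symbol of largest total weight, and halve the weight of each observer that errs. Each error of this rule multiplies the total weight by at most $3/4$. Hence $w_i2^{-\operatorname{err}_i(N)}\le(3/4)^{\operatorname{err}(N)}$. ∎

Each notion in Definition 1 implies the next; for the last implication, apply Lemma 1 to observers for $\gamma=1/i$. If $0\notin\mathcal U$, then $\nu(N)=N$ and the last two notions coincide.

## 4 Finite Memory Output Observability

### 4.1 Main Results

**Theorem 1.** *Let $\rho(A)<1$ and let $Q$ be a threshold quantizer. Then $P$ is finite memory output observable on every bounded set if and only if the following holds.*

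**(M)** *Whenever $\ell_jCA^n\ne0$ and $\ell_j\eta(\mathbf v)=\beta_j$ for some $\mathbf v\in\mathcal U^{\mathbb N}$, there are $k\ge1$, an index $i$ and $\mu>0$ with*
$$\ell_i\eta(\sigma^k\mathbf v)=\beta_i,\qquad \ell_jCA^{n+k}=\mu\,\ell_iCA^n.$$

*Under (M), a single finite state observer, storing a window of past inputs and outputs, serves for all bounded sets.*

In words, a steady-state response may touch a threshold only if the same comparison has been made before.

**Theorem 2.** *Let $Q$ be scalar and $P$ input-dependent.*

*(a) If $\rho(A)\ge1$, then $P$ is finite memory output observable on every bounded set if and only if*
$$d(\mathcal A_t,\mathcal B)/\|CA^t\|\to\infty.\tag{3}$$

*(b) For any $A$, the plant is finite memory output observable on $\mathbb R^n$ if and only if $CA^n=0$.*

Part (b) is the converse of [1, Thm. 1]. The next statement gives a converse of [1, Thm. 2].

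**Corollary 1.** *Let $Q$ be scalar, $P$ input-dependent and $0\in\mathcal U$. Then $P$ is finite memory output observable on every bounded set if and only if $\rho(A)<1$ and (M) holds. Unless $A^{n+k}=\mu A^n$ for some $k\ge1$ and $\mu>0$, condition (M) may be replaced here by $d(\mathcal A,\mathcal B)>0$.*

### 4.2 Derivation of Main Results

For a fixed input, let $\psi_{t,j}(x)=\ell_j(CA^tx+F(\mathbf u,t))-\beta_j$. When this function is nonconstant, we call its zero set a *threshold hyperplane*.

**Lemma 2.** *Let $Q$ be a threshold quantizer, and suppose an observer makes no error at times $t\ge T$ for initial states in an open set $X$. If $t\ge T$ and the threshold hyperplane of $\psi_{t,j}$ meets $X$, then $\psi_{t,j}=\mu\psi_{s,i}$ for some $s<t$, some $i$ and some $\mu>0$. Consequently, over all inputs and times, only finitely many threshold hyperplanes meet $X$.*

*Proof.* Suppose there is no such relation. Choose $x\in X$ on the hyperplane and on no different earlier threshold hyperplane. Choose $x'\in X$ close to $x$ with $\psi_{t,j}(x')<0$.

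Each earlier function is constant, or nonzero at $x$, or a negative multiple of $\psi_{t,j}$. In all three cases its bit is the same at $x$ and $x'$. The two trajectories therefore receive the same prediction at time $t$ and have different outputs, a contradiction.

By induction, every threshold hyperplane meeting $X$ equals one from a time before $T$, and there are finitely many of those. ∎

When $\rho(A)<1$, put $\xi_r(\mathbf v)=\sum_{k\ge1}A^{k-1}Bv_{r+k}$. These vectors form a bounded set. If $u_{t-k}=v_k$ for $0\le k\le r$, then
$$\tilde y_{t-k}=\eta(\sigma^k\mathbf v)+CA^{r-k}\big(x_{t-r}-\xi_r(\mathbf v)\big),\qquad0\le k\le r.\tag{4}$$
We also use the fact that a row annihilated by some power of $A$ is annihilated by $A^n$.

*Proof (Theorem 1).* For necessity, let $X$ be an open ball containing all $\xi_r(\mathbf v)$, with associated time $T$. Given $j$ and $\mathbf v$ as in (M), take $t\ge T$ and apply the input $v_t,\dots,v_0$. By (4), $\psi_{t,j}$ vanishes at $\xi_t(\mathbf v)$, and it is nonconstant. Lemma 2 gives $\psi_{t,j}=\mu\psi_{t-k,i}$ with $k\ge1$. Evaluating at $\xi_t(\mathbf v)$ gives the first equation of (M). Comparing linear parts gives $(\ell_jCA^k-\mu\ell_iC)A^{t-k}=0$, hence the second.

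For sufficiency, we predict each bit separately. If $\ell_jCA^n=0$, bit $j$ is a function of the last $n+1$ inputs.

Otherwise let $\Sigma_j=\{\mathbf v:\ell_j\eta(\mathbf v)=\beta_j\}$, a compact set. For $\mathbf v\in\Sigma_j$, take $k,i,\mu$ from (M) and use (4) with $r=n+k$. Whenever the most recent inputs, read backward, are $v_0,\dots,v_r$, we obtain
$$\ell_j\tilde y_t-\beta_j=\mu(\ell_i\tilde y_{t-k}-\beta_i).$$
On this cylinder of input histories, the bit can be read from $y_{t-k}$. Finitely many such cylinders cover $\Sigma_j$. On the compact complement of their union, $|\ell_j\eta-\beta_j|\ge2\epsilon$ for some $\epsilon>0$.

Choose $W$ exceeding the lengths of the cylinders, with $2\sum_{k>W}\max_u|\ell_jh_ku|<\epsilon$. Outside the cylinders, predict the bit of $\eta(u_t,\dots,u_{t-W},u_\circ,u_\circ,\dots)$. This is correct once $t\ge W$ and $|\ell_jCA^tx_0|<\epsilon$, which happens uniformly on bounded sets. ∎

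*Proof (Theorem 2).* Let $k_0$ be the least index with $h_{k_0}$ nonconstant on $\mathcal U$. For any input and any $t\ge k_0$, a suitable change of $u_{t-k_0}$ alters $F(\mathbf u,t)$ by a nonzero amount from a fixed finite set, and alters no earlier response. Thus each threshold hyperplane at time $t$ has a parallel *companion*, at a distance between two fixed positive multiples of $1/\|CA^t\|$.

(a) If (3) holds, predict $Q(F(\mathbf u,t))$. Conversely, suppose that $P$ is finite memory output observable on every ball and that the ratio in (3) is bounded on an infinite set $\mathcal T$ of times.

*Step 1: $CA^t$ is eventually periodic.* Testing on an eigenvector whose eigenvalue has modulus at least one shows that $\inf_t\|CA^t\|>0$. So for all large $t\in\mathcal T$, some threshold hyperplane and its companion meet one fixed ball. By Lemma 2 they belong to a finite family. Hence $\|CA^t\|$ is bounded on $\mathcal T$, and $CA^{s'}=\lambda CA^s$ for some $s<s'$. The two bounds on $\|CA^t\|$ force $\lambda=\pm1$. Let $s_0$ and $q$ be the least preperiod and period of $CA^t$.

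*Step 2: late responses set no records.* A relation $CA^t=\mu CA^s$ with $s<t$ and $\mu>0$ forces $\mu=1$, $s\ge s_0$ and $s\equiv t\pmod q$. Fix $M$. If $|F(\mathbf u,t)|\le M$, all threshold hyperplanes at time $t$ meet a ball that depends only on $M$. For $t\ge T(M)$, Lemma 2 then gives, for each $\beta\in\mathcal B$, a relation $F(\mathbf u,t)-\beta=F(\mathbf u,s)-\beta'$ with $\beta'\in\mathcal B$. Taking the largest and the smallest $\beta$ yields
$$\min_sF(\mathbf u,s)\le F(\mathbf u,t)\le\max_sF(\mathbf u,s),\tag{5}$$
where $s$ ranges over $s_0\le s<t$ with $s\equiv t\pmod q$.

*Step 3: contradiction.* For $k>s_0$, the $h_k$ agree with a $q$-periodic sequence $\bar h_k$. Let $\Delta=\sum_{k=0}^{q-1}\bar h_k\mathcal U$ and $b=\max_{a\in\Delta}|a|$. Up to an error bounded by a constant $c$, the response $F(\mathbf u,t)$ is a sum of $\lfloor(t+1)/q\rfloor$ elements of $\Delta$. Along $t\equiv-1\pmod q$, these are the partial sums of an arbitrary sequence in $\Delta$, with one term for each block of $q$ inputs. Since $d(\mathcal A_t,\mathcal B)$ is bounded on $\mathcal T$, we have $\min\Delta\le0\le\max\Delta$.

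Suppose $\Delta\ne\{0\}$, and put $M=3c+2b$. Keep the partial sums in $[-b,b]$ until after $T(M)$, and then repeat a nonzero element of $\Delta$. At the first $t\equiv-1$ with $|F(\mathbf u,t)|>c+b$, we have $t\ge T(M)$ and $|F(\mathbf u,t)|\le M$. This violates (5).

Suppose $\Delta=\{0\}$. Then $F$ is bounded, and under a constant input it is $q$-periodic from time $s_0$ on. Changing $u_{t-k_0}$ for a large $t$ violates (5).

(b) If $CA^n=0$, then for $t\ge n$ the last $n+1$ inputs determine $y_t$. Suppose instead that $CA^n\ne0$ and that $P$ is finite memory output observable on $\mathbb R^n$. By Lemma 2 there are finitely many threshold hyperplanes in all. The distances between companions are bounded, so $CA^t\not\to0$ and $\rho(A)\ge1$. The distances of the hyperplanes from the origin are bounded, so (3) fails. This contradicts (a). ∎

*Proof (Corollary 1).* Since $0\in\mathcal A_t$, condition (3) fails when $\rho(A)\ge1$. If $\rho(A)<1$, then $\mathcal K=\overline{\mathcal A}$, and (M) is vacuous when $d(\mathcal A,\mathcal B)>0$. Otherwise (M) forces $CA^{n+k}=\mu CA^n$ for some $k\ge1$ and $\mu>0$. Multiplying by powers of $A$ and using observability gives $A^{n+k}=\mu A^n$. ∎

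## 5 Weak and Asymptotic Output Observability

### 5.1 Main Results

Two trajectories are *split at time $t$* if their inputs agree at times $0,\dots,t$ and their outputs at time $t$ differ. An *unobservable family* in the sense of [1] is an infinite binary tree of input-output segments with three properties: children extend their parent, siblings differ exactly in their last output, and every infinite branch is a trajectory.

**Theorem 3.** *Consider any plant $x_{t+1}=f(x_t,u_t)$, $y_t=g(x_t,u_t)$ on $\mathbb R^n$, with finite alphabets and Borel $f,g$. The following are equivalent: (i) it is not weakly output observable; (ii) it has an unobservable family; (iii) it has uncountably many pairwise split trajectories.*

The implication (ii)⇒(i) is [1, Thm. 5]. The theorem parallels the Littlestone tree criterion of [8], in which only finite branches need to be realizable.

**Theorem 4.** *Let $\rho(A)<1$, let $\operatorname{rank}CA^l=p$ for all $l$, and let $Q$ be regular. Let $P_\theta$ be the plant with quantizer $Q(\cdot-\theta)$. For Lebesgue almost every $\theta\in\mathbb R^p$, the following are equivalent:*

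*(i) $\mathcal K\cap(\mathcal B+\theta)=\varnothing$;*

*(ii) $P_\theta$ is finite memory output observable on every bounded set;*

*(iii) $P_\theta$ is weakly output observable on some nonempty open set.*

The next result needs two definitions for $p=1$.

First, by observability, the eigenvalue $1$ has geometric multiplicity at most one. Let $\chi$ be a left eigenvector for it, or $\chi=0$ if there is none. Put $\mathcal U_*=\mathcal U$ if $\chi B$ takes both positive and negative values on $\mathcal U$, and $\mathcal U_*=\{u\in\mathcal U:\chi Bu=0\}$ otherwise.

Second, call $A$ *nondegenerate* if no quotient of distinct nonzero eigenvalues is a root of unity. Let $q$ be the least common multiple of the orders of those quotients that are roots of unity, with $q=1$ if there are none. The *lift* of $P$ is the observable quotient of the plant with state $x_{q\tau}$, input $(u_{q\tau},\dots,u_{q\tau+q-1})$ and output $y_{q\tau+q-1}$. Its state matrix is a quotient of $A^q$ and is nondegenerate.

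**Theorem 5.** *Let $Q$ be scalar.*

*(a) If $A$ is hyperbolic, then $P$ has vanishing error rate if and only if*
$$\mathcal B\cap\big(\mathcal K+(m_-,m_+)\big)=\varnothing.\tag{6}$$

*(b) If $A$ is nondegenerate and not hyperbolic, then $P$ has vanishing error rate if and only if*
$$B_{\rm e}u=B_{\rm e}u'\quad\text{for all }u,u'\in\mathcal U_*.\tag{7}$$

*(c) For any $A$, the plant has vanishing error rate if and only if its lift does, and (a) or (b) applies to the lift.*

*A plant with a threshold quantizer has vanishing error rate if and only if each of its $J$ one-bit plants does. In all these cases, if the property fails, there is $r>0$ such that every observer has $\limsup_N\operatorname{err}(N)/N\ge r$ on some trajectory.*

Condition (6) says that no threshold lies strictly inside the range that future inputs leave undetermined in (2). A mode on the unit circle can shift this range onto a threshold, which is why (7) does not involve $\mathcal B$.

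*Remark.* Theorem 5 contains [1, Thm. 6, Cor. 1]. The hypotheses there give $0\in\mathcal U$, $Ax^*=\lambda x^*$ with $\lambda>1$, a threshold $\beta=Cx^*>0$, and $Bu^*=-\lambda^2x^*$. In the hyperbolic case $0\in\mathcal K$ and $g_{-k}u^*=\lambda^{1-k}\beta$, so $m_-<\beta<m_+$. Otherwise the blocks $(0,\dots,0)$ and $(0,\dots,0,u^*)$ violate (7) in the lift.

**Theorem 6.** *Let $Q$ be scalar and $A$ hyperbolic. Consider the conditions*

**(R)** *every eigenvalue of $A_{\rm e}$ has a power $\lambda^k$, $k\ge1$, that is real and positive;*

**(S)** $\mathcal B\cap(\mathcal K+[m_-,m_+])=\varnothing$.

*(a) If (R) and (S) hold, then $P$ is weakly output observable.*

*There is a Lebesgue null set $E\subset\mathbb R$, depending only on $(A,B,C,D,\mathcal U)$, such that the following also hold whenever $\mathcal B\cap E=\varnothing$.*

*(b) If $P$ is weakly output observable, then (R) and (S) hold.*

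*(c) If $0\in\mathcal U$, then $P$ is asymptotically output observable if and only if (R) and (6) hold.*

### 5.2 Derivation of Main Results

Our lower bounds come from counting. A *branching family* consists of trajectories $\tau(\omega,\zeta)$, indexed by sign sequences $\omega=(\omega_1,\omega_2,\dots)$ and by $\zeta$ in a finite set $Z$, together with an integer $c$. We require that whenever $\omega$ and $\omega'$ first differ at index $i$, there is a $\zeta$ for which $\tau(\omega,\zeta)$ and $\tau(\omega',\zeta)$ are split before time $ci$.

**Lemma 3.** *(a) Among uncountably many pairwise split trajectories, every observer errs infinitely often on at least one.*

*(b) Given a branching family, there is $r>0$ such that every observer has $\limsup\operatorname{err}(N)/N\ge r$ on one of its members.*

*Proof.* Fix an observer. The *record* of a trajectory is the set of pairs $(t,y_t)$ with $\hat y_t\ne y_t$. By induction, the inputs and the record through time $t$ determine the outputs through time $t$. So trajectories split at $t$ have different records through $t$. There are only countably many finite records, which proves (a).

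For (b), collect the records of $\tau(\omega,\zeta)$ before time $cM$, for all $\zeta$. This joint record is a subset of a set of size $c|Z||\mathcal Y|M$, and it determines $\omega_1,\dots,\omega_M$. By the entropy bound for binomial sums, there is $r'>0$, independent of $M$ and of the observer, such that at most $2^{M/2}$ subsets have size at most $r'M$.

For uniformly random $\omega$, the joint record is therefore this small with probability at most $2^{-M/2}$. By the Borel–Cantelli lemma, some $\omega$ has a larger joint record for all large $M$. One $\zeta$ accounts for a fraction $1/|Z|$ of it infinitely often, so $r=r'/(c|Z|)$ works. ∎

*Proof (Theorem 3).* The branches of an unobservable family are pairwise split, so (ii)⇒(iii). Lemma 3 gives (iii)⇒(i).

For (i)⇒(ii) we use Feng's theorem [9]: given an open graph on an analytic subset of Cantor space, either the set is a countable union of edge-free sets, or it contains a nonempty compact perfect set of pairwise adjacent points. The input-output trajectories are a Borel image of $\mathbb R^n\times\mathcal U^{\mathbb N}$, so they form an analytic set. Being split is an open, symmetric, irreflexive relation.

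On an edge-free set, $y_t$ is a function of $u_0,\dots,u_t$, so some observer makes no error there. By Lemma 1, the first alternative implies weak output observability. Hence (i) gives a compact perfect set $\mathcal C$ of pairwise split trajectories.

The members of $\mathcal C$ extending any given segment of one member form an infinite set. Consider the first time at which they do not all agree. Their inputs at that time are equal, since otherwise two of them would not be split. So two different outputs occur, and these define two children of the segment. Recursion gives a binary tree, and its branches lie in $\mathcal C$ because $\mathcal C$ is closed. ∎

The next proof shows that a typical quantizer boundary can cut every open set of initial states. It is in the spirit of Sidorov's results on universal expansions [10].

*Proof (Theorem 4).* Under (i), the quantizer is constant on balls of a fixed radius about the points of $\mathcal K$. By (2), predicting $Q(a_t-\theta)$ gives (ii). Clearly (ii) implies (iii). It remains to refute (iii) for almost every $\theta\in\mathcal K-\mathcal B$.

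Fix a word $w\in\mathcal U^s$ and an open ball $V$ with rational centre and rational radius $r$. Let $G$ be the union of the open sets $F(\mathbf u,t)+CA^tV$ over all $t\ge s$ and all $\mathbf u$ extending $w$. We claim that the closed set $(\mathcal K-\mathcal B)\setminus(G-\mathcal B)$ is null. Let $\Theta$ be a compact subset of it, and let $O_t$ be the image of the open unit ball under $CA^t$.

Since $A^n$ and $A^{n+s}$ have the same range, there is a matrix $M$ with $A^{t-s}=A^tM$ for all $t\ge n+s$. Given $\theta=\eta(\mathbf v)-\beta\in\Theta$, apply $w$ followed by $v_{t-s},\dots,v_0$. Let $x'$ be the state reached under $w$ from the centre of $V$. By (4),
$$\theta+CA^tM\big(x'-\xi_{t-s}(\mathbf v)\big)+rO_t\subset G-\mathcal B.$$
Thus, for some $R$ independent of $t$ and $\theta$, the set $\theta+RO_t$ contains a translate of $rO_t$ that misses $\Theta$.

Take a maximal disjoint family of sets $\theta_i+RO_t$ with $\theta_i\in\Theta$. The sets $\theta_i+2RO_t$ cover $\Theta$, so
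$$\operatorname{vol}\big((\Theta+RO_t)\setminus\Theta\big)\ge(r/2R)^p\operatorname{vol}\Theta.$$
The left side tends to zero, because $\Theta$ is compact and $\operatorname{diam}O_t\to0$. This proves the claim.

Now let $\theta\in\mathcal K-\mathcal B$ avoid these countably many null sets. For every $(w,V)$, some set $F(\mathbf u,t)+CA^tV$ as above contains a discontinuity of $Q(\cdot-\theta)$. By regularity it meets the interiors of two level sets. So $V$ contains the closures of two rational balls on which $y_t$ takes different constant values.

Repeat the construction in each of these balls with the word $u_0,\dots,u_t$. Each infinite branch gives an input and, by compactness, an initial state. Starting inside any open set, we obtain uncountably many pairwise split trajectories, and Lemma 3(a) applies. ∎

In Lemmas 4–7, $Q$ is scalar. The first of them keeps the modes on the unit circle bounded while leaving a positive fraction of the inputs free. It is related to the stability of higher-order sigma-delta modulators [11].

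**Lemma 4.** *Let $\mathcal U_*\ne\varnothing$ and $k\ge1$. There are an integer $H$ and an initial state $\bar x$ for $x^{\rm c}$ with the following property. Divide time into rounds of length $k+H$, each beginning with an arbitrary word in $\mathcal U_*^k$. The other $H$ letters can be chosen in $\mathcal U_*$, as functions of the preceding inputs, so that $x^{\rm c}_t$ stays in a fixed bounded set.*

*Proof.* Some convex combination $\bar u$ of $\mathcal U_*$, with all weights positive, satisfies $\chi B\bar u=0$. It lies in the relative interior of $\operatorname{conv}\mathcal U_*$. Since $\ker\chi=\operatorname{im}(I-A)$, there is $\bar x$ with $\bar x=A_{\rm c}\bar x+B_{\rm c}\bar u$.

We first show that there is a constant $c$ such that, for all large $H$ and $0\le j\le3H$,
$$A_{\rm c}^j=\sum_{i<H}b_{ji}A_{\rm c}^i\quad\text{with real }|b_{ji}|\le c/H.\tag{8}$$
Consider the sequences satisfying the characteristic recurrence of $A_{\rm c}$, with inner product $\langle f,g\rangle=H^{-1}\sum_{i<H}f(i)\overline{g(i)}$. They have a basis of sequences $(i/H)^d\lambda^i$ with $|\lambda|=1$. As $H\to\infty$, the Gram entries tend to $1/(d+d'+1)$ for equal eigenvalues, and to zero for different ones by Abel summation. The limit is positive definite, and the basis is uniformly bounded on $[0,3H]$. Hence $|f(j)|^2\le c\langle f,f\rangle$ on that range.

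The real sequence $r_j$ representing evaluation at $j$ therefore satisfies $\langle r_j,r_j\rangle\le c$ and $|r_j(i)|\le c$ for $i<H$. Applying this representation to the entries of $A_{\rm c}^i$ gives (8), with $b_{ji}=r_j(i)/H$.

Let $\mathcal W=\operatorname{conv}\mathcal U_*-\operatorname{conv}\mathcal U_*$. We maintain the following invariant: at the start of a round, $x^{\rm c}-\bar x$ is a sum of at most $n$ terms $A_{\rm c}^jB_{\rm c}w$ with $j<H$ and $w\in\mathcal W$.

After the free word and $H\ge k$ inputs equal to $\bar u$, the deviation would be a sum of at most $n+k$ such terms with $j\le3H$. By (8), it can be cancelled by perturbing each of these $H$ inputs by a vector of size $O((n+k)/H)$ in the span of $\mathcal W$. For large $H$, the perturbed inputs lie in $\operatorname{conv}\mathcal U_*$.

The Shapley–Folkman lemma [12] states that a point of $\sum_i\operatorname{conv}S_i\subset\mathbb R^n$ has a representation in which all but at most $n$ summands lie in their sets $S_i$. Apply it with $S_i=A_{\rm c}^iB_{\rm c}\mathcal U_*$. The same cancellation is then achieved with all but at most $n$ inputs in $\mathcal U_*$. Replacing the exceptional inputs by letters of $\mathcal U_*$ restores the invariant. The rounds have fixed length, so the state is bounded throughout. ∎

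**Lemma 5.** *If $A$ is hyperbolic and (6) fails, or $A$ is not hyperbolic and (7) fails, then $P$ has a branching family.*

*Proof.* We take $z_{\rm s}=z_{\rm e}=0$ in (2).

In the first case, choose $\mathbf v$ and $\beta\in\mathcal B$ with $\eta(\mathbf v)+m_-<\beta<\eta(\mathbf v)+m_+$. Let $w^+$ and $w^-$ be words of length $k$ whose $i$th letters maximize and minimize $g_{-i}u$. Use the input whose $i$th block is $(v_k,\dots,v_0,w^{\omega_i})$. At the time of the letter $v_0$ in that block, $\tilde y_t$ differs from $\eta(\mathbf v)+m_{\omega_i}$ by at most $2\sum_{|j|>k}\max_u|g_ju|$. For large $k$, the sign of $\tilde y_t-\beta$ is therefore $\omega_i$, although the inputs so far do not depend on $\omega_i$. This is a branching family with $|Z|=1$.

In the second case, define $m_\pm^*$ and $w^\pm$ using $\mathcal U_*$ in place of $\mathcal U$. Since (7) fails, $m_\pm^*=m^*\pm2\epsilon$ for some $m^*$ and some $\epsilon>0$. Choose $k$ so that, for inputs in $\mathcal U_*$, we have $|\phi_t-m_\pm^*|<\epsilon$ whenever the next $k$ letters are $w^\pm$. Apply Lemma 4, beginning round $0$ with $w^+$ and round $i\ge1$ with $w^{\omega_i}$.

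At the last time $t$ before round $i$, put $b=\beta_1-m^*-a_t-C_{\rm c}x_t^{\rm c}$. This number depends only on $\omega_1,\dots,\omega_{i-1}$, and $|b|\le R$ for a fixed $R$.

Choose a complex eigenvector $v$ with $A_{\rm c}v=\lambda v$ and $C_{\rm c}v=1$. Let $Z$ be a finite $\epsilon/2$-net of the complex disc of radius $R$. For $\zeta\in Z$, keep the same input and add $\operatorname{Re}(\zeta v)$ to the initial state. This adds $\operatorname{Re}(\zeta\lambda^t)$ to $\tilde y_t$. For $\zeta$ within $\epsilon/2$ of $b\lambda^{-t}$, the sign of $\tilde y_t-\beta_1$ is $\omega_i$, as required. ∎

We turn to the construction of observers. An *$L$-window* is a time interval $[iL,(i+1)L)$. We use Sauer's lemma [13] in the following form: for $L$ linear forms $f_k$ on $\mathbb R^n$, there are at most $(L+1)^n$ patterns $(\mathbf 1[f_k(x)\ge0])_k$.

The next lemma removes most errors that occur close to a threshold. Each such error is an almost exact linear measurement of the state, and at most $n$ of these measurements are independent.

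**Lemma 6.** *For each $L$ there is $\delta_L>0$ such that every observer $S$ yields an observer $S^L$ with the following properties. In each $L$-window, $S^L$ copies $S$ up to and including the first error of $S$. If, in that window, $S$ errs only when $d(\tilde y_t,\mathcal B)\le\delta_L$, then $S^L$ makes at most*
$$\kappa_L=1+6n\log_2(1+L|\mathcal B|)$$
*errors in the window.*

*Proof.* Index the window by $0\le k<L$ and write $\tilde y_k=c_kx+f_k$. Here $c_k=CA^k$, $x$ is the state at the start of the window, and $f_k$ is the response to the inputs inside it.

Go through the errors of $S$ in order, and put an error time $i$ in a set $I$ whenever $c_i$ is outside the span of the rows already selected. Then $|I|\le n$. For $i\in I$, write $\tilde y_i=\beta^{(i)}+\epsilon_i$ with $\beta^{(i)}\in\mathcal B$ and $|\epsilon_i|\le\delta_L$.

Call $k$ *covered* if $c_k=\sum_{i\in I,\,i\le k}b_{ki}c_i$ for some coefficients, which are then unique. Every error time of $S$ is covered. At a covered time,
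$$\tilde y_k=\alpha_k+\sum_ib_{ki}\epsilon_i,\qquad \alpha_k=f_k+\sum_ib_{ki}(\beta^{(i)}-f_i).$$
Given $I$ and the $\beta^{(i)}$, the number $\alpha_k$ is determined by the inputs through time $k$.

For fixed $L$, the numbers $\alpha_k$ and $b_{ki}$ range over finite sets. Choose $\delta_L$ so that $\delta_L\sum_i|b_{ki}|$ is always less than the distance from $\alpha_k$ to any threshold different from $\alpha_k$. Then $y_k=Q(\alpha_k)$ if $\sum_ib_{ki}\epsilon_i\ge0$, and otherwise $y_k$ is the left limit of $Q$ at $\alpha_k$.

So $I$, the $\beta^{(i)}$ and one sign pattern specify a causal rule that is correct on the whole window; at uncovered times it copies $S$. There are at most $(1+L|\mathcal B|)^n(L+1)^n$ such rules. After the first error of $S$, let $S^L$ combine them with equal weights by Lemma 1. ∎

**Lemma 7.** *Let $A$ be nondegenerate. If $A$ is hyperbolic and (6) holds, or $A$ is not hyperbolic and (7) holds, then $P$ has vanishing error rate.*

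*Proof.* By Lemma 1, it suffices to give countably many observers such that, on each trajectory, the infimum of their upper error rates $\limsup\operatorname{err}(N)/N$ is zero.

*Case 1: $\|x_t\|\to\infty$.* Let $\bar A,\bar C,\bar x_t$ denote the parts c and e taken together. The stable part is bounded, so $\|\bar x_t\|\to\infty$. Since $\bar A$ is invertible and nondegenerate, $\bar A^d$ has the same eigenvectors as $\bar A$. Thus $(\bar C,\bar A^d)$ is observable for every $d\ge1$, and the rows $\bar C\bar A^k$ span along any $n$-term arithmetic progression of exponents.

Fix $\epsilon>0$. By Szemerédi's theorem [14], for large $L$ every subset of $[0,L)$ with at least $\epsilon L$ elements contains such a progression. There are finitely many progressions in $[0,L)$. Hence, for any $M$ and all large $t$, fewer than $\epsilon L$ indices $k<L$ satisfy $|\bar C\bar A^k\bar x_t|\le M$.

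Now $\tilde y_{t+k}-\bar C\bar A^k\bar x_t$ is bounded, uniformly in $t$ and $k<L$. So in every late window, outside $\epsilon L$ positions, the output is the top or bottom symbol according to the sign of $\bar C\bar A^k\bar x_t$. Apply Lemma 1 afresh in each window to the at most $(L+1)^n$ sign patterns. The upper error rate is at most $3\epsilon+3n\log_2(L+1)/L$.

On every other trajectory, $z_{\rm e}=0$. Moreover, all but finitely many inputs lie in $\mathcal U_*$, since otherwise $\chi x_t$ diverges monotonically. Two cases remain.

*Case 2: $\|x_t\|\not\to\infty$ and $A$ is hyperbolic.* Let $S_0$ predict $Q(a_t+(m_-+m_+)/2)$. By (2), $\tilde y_t$ is within $o(1)$ of $a_t+[m_-,m_+]$. By (6), the interior of this interval contains no threshold. So at the errors of $S_0$ we have $d(\tilde y_t,\mathcal B)=o(1)$. By Lemma 6, $S_0^L$ has upper error rate at most $\kappa_L/L$.

*Case 3: $\|x_t\|\not\to\infty$ and $A$ is not hyperbolic.* By (7), $\phi_t$ eventually equals a known constant $m^*$. For $j\ge1$, let $b$ range over the vectors of norm at most $2^j$ with coordinates in $2^{-j}\mathbb Z$. Let $S_{j,b}$ predict $Q(a_t+m^*+C_{\rm c}\hat x_t)$, where $\hat x_t$ simulates $x^{\rm c}_t$ from the initial state $b$. For fixed $L$, combine the observers $S_{j,b}^L$ by Lemma 1, with weights $2^{-O(j)}$.

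The norm $\|A_{\rm c}^t\|$ grows at most polynomially. So for each large $N$ there are $j=O(\log N)$ and $b$ for which the argument of $Q$ is within $\delta_L$ of $\tilde y_t$ for $t_0\le t\le N+L$, where $t_0$ does not depend on $N$. By Lemmas 6 and 1, the combined observer satisfies
$$\operatorname{err}(N)\le3\kappa_LN/L+O(\log N).$$
Since $\kappa_L/L\to0$, the proof is complete. ∎

*Proof (Theorem 5).* For nondegenerate $A$, Lemmas 3, 5 and 7 prove (a), (b) and the positive lower bound.

Now let $A$ be arbitrary. If the lift has vanishing error rate, run $q$ copies of its observer, started at times $0,\dots,q-1$. Together they predict every $y_t$ with $t\ge q-1$, with $o(N)$ errors. Otherwise the lift has a branching family, and this gives a branching family for $P$. This proves (c).

If $A$ is hyperbolic, then so is the lift. A hyperbolic linear system has a unique bounded solution for each bounded two-sided input, with output $\sum_{k\in\mathbb Z}g_ku_{t-k}$. Hence the kernel of the lift consists of the $g_k$ grouped in blocks of $q$, with $g_0,\dots,g_{q-1}$ as block zero. The lift therefore has the same $\mathcal K$ and $m_\pm$, and (a) follows in general.

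For a threshold quantizer, observers with $o(N)$ errors for all the bits give one for $y_t$. If some bit has no such observer, its plant has a branching family. That family is also branching for $P$, because the bit is a function of $y_t$. ∎

*Proof (Theorem 6).* (a) Choose $q\ge1$ so that the eigenvalues of $A_{\rm e}^q$ are positive. On each residue class modulo $q$, the sequence $C_{\rm e}A_{\rm e}^tz_{\rm e}$ is an exponential polynomial with real bases greater than one. It therefore vanishes identically or tends to $\pm\infty$.

Consider the $3^q$ observers that, on each class, predict the top symbol, predict the bottom symbol, or follow $S_0$ from Lemma 7. For a given trajectory, let $S$ be the one that matches these alternatives. Its late errors occur only on classes where $\tilde y_t=a_t+\phi_t+o(1)$. Under (S), the intervals $a_t+[m_-,m_+]$ stay a fixed distance from $\mathcal B$, so $S$ errs finitely often. Lemma 1 completes the proof of (a).

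*Necessity of (R).* Suppose $Av=\lambda v$ and $Cv=1$, with $|\lambda|>1$ and $\vartheta=\arg\lambda$ an irrational multiple of $\pi$. Fix a constant input, equal to zero if $0\in\mathcal U$, and let $\bar x$ be its equilibrium. The initial state $\bar x+\operatorname{Re}(e^{\mathrm i\alpha}v)$ gives
$$\tilde y_t=\text{const}+|\lambda|^t\cos(t\vartheta+\alpha).$$
Since $t\vartheta$ is dense modulo $2\pi$, distinct $\alpha\in[0,2\pi)$ give split trajectories. Lemma 3(a) rules out weak output observability. When the input is zero, it also rules out asymptotic output observability.

Condition (6) is necessary for both notions by Theorem 5. We now construct $E$.

*Suppose $m_-<m_+$.* The bounded open set $\mathcal K+(m_-,m_+)$ has finitely many components, since each has length at least $m_+-m_-$. Let $E$ be its finite boundary. If $\mathcal B\cap E=\varnothing$, then (6) and (S) are equivalent, and (b) and (c) follow.

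*Suppose $m_-=m_+$.* Trajectories with $z_{\rm e}=0$ satisfy $\tilde y_t=m_++C_{\rm s}x_t^{\rm s}+g_0u_t$. If $A_{\rm s}$ is nilpotent or absent, put the finite set $\mathcal K+m_+$ in $E$. Otherwise apply Theorems 4 and 3 to the stable plant $(A_{\rm s},B_{\rm s},C_{\rm s},g_0)$ with a single threshold. For almost every $\beta\in\mathcal K+m_+$, the comparison with $\beta$ alone splits uncountably many trajectories pairwise. Put the remaining points of $\mathcal K+m_+$ in $E$. This proves (b).

It remains to prove sufficiency in (c) in this case. Here $0\in\mathcal U$, so $m_\pm=0$. Define the compact sets
$$E_L=\big\{\eta(\mathbf v):\text{at most }\sqrt L\text{ of }v_0,\dots,v_{L-1}\text{ are nonzero}\big\}.$$
Each $E_L$ is covered by at most $(1+L|\mathcal U|)^{\sqrt L}$ intervals whose length is exponentially small in $L$. By the Borel–Cantelli lemma, $\limsup_LE_L$ is null, and we add it to $E$. If $\mathcal B\cap E=\varnothing$, then $d(\mathcal B,E_L)>0$ for all large $L$.

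Fix such an $L$, and let $S$ be the matching observer from (a). At its late errors, both $\tilde y_t$ and $a_t$ are within $o(1)$ of $\mathcal B$. Thus Lemma 6 applies to all late windows. Also $a_t\notin E_L$ at these errors, so more than $\sqrt L$ of the last $L$ inputs are nonzero.

Charge the at most $\kappa_L$ errors of $S^L$ in a late window to the nonzero inputs among the last $L$ at its first error. Each input is charged by at most two windows, so $S^L$ satisfies
$$\operatorname{err}(N)\le\frac{2\kappa_L}{\sqrt L}\,\nu(N)+O(1).$$
Combining the $3^q$ candidates by Lemma 1 multiplies the coefficient by at most three. Since $\kappa_L/\sqrt L\to0$, the plant is asymptotically output observable. ∎

## 6 Illustrative Examples

The first example shows that both answers occur in the case left open in [1].

**Example 1.** Let $A=1/2$, $B=C=1$, $D=0$ and $\mathcal U=\{0,1\}$, with one threshold $\beta\in(0,2)$. Then $\mathcal A$ consists of the dyadic rationals in $[0,2)$, and $\eta(\mathbf v)/2$ has the binary expansion $0.v_1v_2\ldots$. So (M) holds exactly when $\beta/2$ is a rational number with odd denominator.

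Both $\beta=2/3$ and $\beta=1/3$ give $d(\mathcal A,\mathcal B)=0$ and $\mathcal A\cap\mathcal B=\varnothing$. Only the first plant is finite memory output observable on every bounded set. Its observer predicts the upper symbol if $u_{t-1}=1$, the lower symbol if $u_{t-1}=u_{t-2}=0$, and $y_{t-2}$ otherwise.

By Theorem 6, for almost every $\beta\in(0,2)$ the plant is asymptotically but not weakly output observable.

**Example 2.** Let $A=2$, $B=C=1$, $D=0$ and $\mathcal U=\{0,\pm2\}$, as in [1, Example 5], with one threshold $\beta$. The criterion of [1, Thm. 6] applies only to $\beta=1/2$. Here $\mathcal K=\{0,\pm1\}$ and $m_\pm=\pm1$. So a positive error rate is unavoidable exactly when $|\beta|<2$. For $|\beta|>2$ the plant is weakly output observable, although by Theorem 2 it is not finite memory output observable.

**Example 3.** Let $A=\operatorname{diag}(1,2)$, $B=C^{\mathsf T}=(1,1)^{\mathsf T}$, $D=0$ and $\mathcal U=\{0,1\}$. Then $\mathcal U_*=\{0\}$, and the error rate vanishes for every scalar quantizer.

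Now take $A=\operatorname{diag}(1,-1,2)$, $B=(1,2,1)^{\mathsf T}$ and $C=(1,1,1)$. We still have $\mathcal U_*=\{0\}$. In the lift, however, the visible integrator has increments $3u_{2\tau}-u_{2\tau+1}$, which take both signs. So (7) fails for the lift, and a positive error rate is unavoidable. Nondegeneracy therefore cannot be dropped from Theorem 5(b).

## 7 Conclusions and Future Work

For a scalar quantizer, we have characterized vanishing error rate for all plants and finite memory output observability for all input-dependent plants.

Several questions remain. Theorem 6 excludes eigenvalues on the unit circle, and its equivalences exclude a null set of thresholds. Example 1 with $\beta=2/3$ shows that part (b) needs some exceptional set. Our finite memory criterion for vector quantizers requires stability. Finally, the observers of Section 5 may use unbounded memory, and we do not know in general when finite state observers can match them.

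## References

[1] D. Fan and D. C. Tarraf, "Output observability of systems over finite alphabets with linear internal dynamics," arXiv:1607.03193, 2016.

[2] D. Fan and D. C. Tarraf, "Finite uniform bisimulations for linear systems with finite input alphabets," arXiv:1510.04209, 2015.

[3] D. F. Delchamps, "Extracting state information from a quantized output record," *Systems & Control Letters*, vol. 13, 1989.

[4] J. Lunze, "Qualitative modelling of linear dynamical systems with quantized state measurements," *Automatica*, vol. 30, 1994.

[5] N. Dubbini, B. Piccoli, and A. Bicchi, "Left invertibility of discrete-time output-quantized systems: the linear case with finite inputs," arXiv:1103.4039, 2011.

[6] R. L. Adler, "Symbolic dynamics and Markov partitions," *Bull. Amer. Math. Soc.*, vol. 35, 1998.

[7] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, 1994.

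[8] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff, "A theory of universal learning," arXiv:2011.04483, 2020.

[9] Q. Feng, "Homogeneity for open partitions of pairs of reals," *Trans. Amer. Math. Soc.*, vol. 339, 1993.

[10] N. Sidorov, "Universal β-expansions," *Periodica Mathematica Hungarica*, vol. 47, 2003.

[11] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order," *Annals of Mathematics*, vol. 158, 2003.

[12] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, 1969.

[13] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, 1972.

[14] E. Szemerédi, "On sets of integers containing no k elements in arithmetic progression," *Acta Arithmetica*, vol. 27, 1975.
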